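# A Short Proof of the Sparse Representation of Additive Matérn Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou, Chen and Ding showed that the posterior mean, posterior variance and log-likelihood of an additive half-integer Matérn Gaussian process, together with their gradients, can be expressed through banded matrices and sparse vectors. The result rests on banded factorizations of each one-dimensional covariance matrix and of its derivative in the scale parameter. They take the first factorization, and the invertibility needed for both, from the theory of kernel packets. We prove the whole representation without that theory. One construction covers the kernel and its derivative, in the interior and at the boundary, for every sample size. Sparsity follows from a degree bound, and invertibility from Rolle's theorem applied to neighboring local interpolants.

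## 1. Introduction

Additive Gaussian processes (GPs) model a function of many variables as a sum of independent univariate processes. Direct inference from $n$ observations requires factorizing a dense $n\times n$ matrix. For Matérn components of half-integer smoothness, Zou, Chen and Ding (2023), hereafter ZCD, expressed the posterior, the log-likelihood and their gradients in terms of banded matrices. This sparse representation is their main result. It consists of their Theorems 1–6 and the formulas that open their Section 5.

The substantial step is to find an *invertible* banded matrix whose product with a covariance matrix, or with its derivative, is again banded. Its rows are the coefficients of *kernel packets* (KPs), which are combinations of kernel translates with small support. Chen, Ding and Tuo (2022) derived KPs through the Paley–Wiener theorem. They determined the exact supports of central and one-sided KPs separately, and then proved linear independence in their Theorem 13. ZCD treated the derivative by expanding its coefficients and cited that theorem for invertibility. Ding, Tuo and Zou (2024) reached a wider class of kernels through forward and backward state space models. They obtain a basis by proving that every packet is irreducible and invoking a criterion of Chen et al. State space models also give semiseparable representations (Paltorp et al. 2026), which are a different kind of factorization.

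In this note, we prove invertibility directly from the equations that define the rows, without looking at the packets. Row $i$ annihilates one decaying exponential monomial for each point of its window to the left of $i$, and one growing monomial for each point to the right. A null vector therefore has an exponential-polynomial interpolant on each window. Adjacent windows overlap in exactly enough points to force their interpolants to coincide. The first interpolant is purely growing and the last is purely decaying, so all of them vanish. The proof needs no Fourier analysis, Markov property, exact support or irreducibility, and it has no separate boundary cases.

Several ingredients are not ours. Producing local support by annihilating a finite-dimensional space is the classical construction of B-splines (de Boor 1976), and is also used for L-splines (Heckman 2012). Our support argument is that of ZCD with the coefficient calculation removed. The zero count in Lemma 1 is classical (Pólya and Szegő 1976, Part V) and, to our knowledge, is also used by Chen et al. The matrix identities are forms of the Woodbury identity (Henderson and Searle 1981), on which ZCD also rely. Matching interpolants on overlapping windows is the familiar way to show that data with vanishing divided differences come from a polynomial. Our contribution is the observation that this matching continues through the boundary rows, where it proves invertibility.

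## 2. Backgrounds

### 2.1. Matérn Kernels

Fix $\nu\in\{\frac12,\frac32,\dots\}$ and put $q=\nu-\frac12$ and $m=\nu+\frac12$. In the parametrization of ZCD's appendix, the Matérn kernel with scale $\omega>0$ is

$$
k(x,x'\mid\omega)=\rho(\omega|x-x'|)\,e^{-\omega|x-x'|},\qquad 
\rho(u)=\frac{q!}{(2q)!}\sum_{j=0}^{q}\frac{(q+j)!}{j!\,(q-j)!}(2u)^{q-j}. \tag{1}
$$

A positive constant factor would change nothing below.

It is well known that the matrix of $k$ at distinct points is positive definite. For completeness, we recall the moving-average argument. Let $h(u)=u^qe^{-\omega u}$ for $u>0$ and $h(u)=0$ otherwise. The binomial theorem and $\int_0^\infty u^je^{-2\omega u}du=j!/(2\omega)^{j+1}$ give

$$
\int_{\mathbb R}h(u-x)h(u-x')\,du=\frac{(2q)!}{(2\omega)^{2q+1}}\,k(x,x'\mid\omega).
$$

So the matrix is a positive multiple of the Gram matrix of distinct translates of $h$. These are linearly independent, because their supports have distinct left endpoints.

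### 2.2. Gaussian Processes

We observe $Y=(y_1,\dots,y_n)^T$, where

$$y_i=\sum_{d=1}^D\mathcal G_d(x_{i,d})+\varepsilon_i .$$

Each $\mathcal G_d$ is a centered GP with kernel $k_d=k(\cdot,\cdot\mid\omega_d)$, each $\varepsilon_i$ is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all are independent. Write $X_d=(x_{i,d})_{i=1}^n$, $K_d=k_d(X_d,X_d)$ and $\dot K_d=\partial K_d/\partial\omega_d$. We assume that the entries of each $X_d$ are distinct. ZCD's formulas require this too, since they contain $K_d^{-1}$.

For $x\in\mathbb R^D$, set

$$C=\sum_dK_d+\sigma^2I_n,\quad R=C^{-1},\quad c(x)=\sum_dk_d(X_d,x_d),\quad k_0=\sum_dk_d(0,0).$$

The posterior mean, posterior variance and log-likelihood are (Rasmussen and Williams 2006, Chapter 2)

$$
\mu_n(x)=c(x)^TRY,\qquad s_n(x)=k_0-c(x)^TRc(x),\qquad l=-Y^TRY-\log|C|. \tag{2}
$$

As in ZCD, $l$ omits a factor $\frac12$ and an additive constant. For a matrix, $|\cdot|$ denotes the absolute value of the determinant.

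## 3. Additive Gaussian Processes

We first separate the $D$ coordinates in (2). Let $K=\operatorname{diag}(K_1,\dots,K_D)$ and $S=[I_n;\dots;I_n]\in\mathbb R^{Dn\times n}$. Let $g=g(x)\in\mathbb R^{Dn}$ stack the vectors $k_d(X_d,x_d)$, and put

$$M=(K^{-1}+\sigma^{-2}SS^T)^{-1},\qquad z=SY/D .$$

These inverses exist because $K$ is positive definite.

**Theorem 1.** *The posterior mean and variance satisfy*

$$
\mu_n(x)=\sigma^{-2}g^TK^{-1}MSY,\qquad s_n(x)=k_0-g^T(K^{-1}-K^{-1}MK^{-1})g .
$$

**Theorem 2.** *We have $R=\sigma^{-2}I_n-\sigma^{-4}S^TMS$, and*

$$
\begin{aligned}
l&=-z^T(K^{-1}-K^{-1}MK^{-1})z-\log|M^{-1}|+\log|K^{-1}|-2n\log\sigma,\\
\partial l/\partial\omega_d&=Y^TR\dot K_dRY-\operatorname{tr}(R\dot K_d).
\end{aligned}
$$

These are Theorems 1 and 2 of ZCD, and Appendix A derives both from one identity. They reduce the problem to factorizing $K_d$ and $\dot K_d$.

## 4. Sparse Factorization

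Fix $\omega>0$ and points $t_1<\dots<t_n$. A matrix is *$w$-banded* if its $(i,j)$ entry vanishes whenever $|i-j|>w$. For integers $a,b\ge0$, let

$$
E(a,b)=\{p_-(t)e^{-\omega t}+p_+(t)e^{\omega t}:\ \deg p_-<a,\ \deg p_+<b\},
$$

where $p_\pm$ are real polynomials and $\deg 0=-\infty$. Given an integer $w\ge1$, define for $1\le i\le n$

$$
a_i=\min(w,i-1),\qquad b_i=\min(w,n-i),\qquad W_i=\{i-a_i,\dots,i+b_i\}.
$$

A *packet matrix of order $w$* is an $n\times n$ matrix $T$ whose $i$-th row, for every $i$, is nonzero, is supported in the window $W_i$, and satisfies

$$
\sum_{j\in W_i}T_{ij}f(t_j)=0\qquad\text{for all } f\in E(a_i,b_i). \tag{3}
$$

Such a matrix exists, since (3) amounts to $a_i+b_i$ homogeneous equations in $a_i+b_i+1$ unknowns. It is $w$-banded by definition.

**Theorem 3.** *Let $n,w\ge1$, and let $T$ be a packet matrix of order $w$.*

1. *Each row of $T$ is unique up to a nonzero factor, and $T$ is invertible.*
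2. *Let $\kappa(t)=p(|t|)e^{-\omega|t|}$ for a polynomial $p$ of degree less than $w$, and let $u_i(x)=\sum_jT_{ij}\kappa(x-t_j)$. If $i+w\le n$, then $u_i$ vanishes on $[t_{i+w},\infty)$. If $i-w\ge1$, then $u_i$ vanishes on $(-\infty,t_{i-w}]$.*

The proof is in Appendix B. We apply the theorem twice in each coordinate $d$. Take $\omega=\omega_d$ and $(t_1,\dots,t_n)^T=P_d^TX_d$, where $P_d$ is the sorting permutation matrix.

### 4.1. Covariance Matrix

The kernel (1) has the form required in Theorem 3 with $w=m$. Let $A_d$ be a packet matrix of order $m$, and put

$$\Phi_d=A_dP_d^TK_dP_d,\qquad \phi_d(x_d)=A_dP_d^Tk_d(X_d,x_d).$$

The entries of $\phi_d$ are the KPs. The three loops of ZCD's Algorithm 2 solve (3) for $i\le m$, for $m<i\le n-m$ and for $i>n-m$, respectively. Hence $A_d$ and $\Phi_d$ are their matrices.

### 4.2. Derivative of Covariance Matrix

By the chain rule,

$$
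\partial_\omega k(t,0\mid\omega)=|t|\,(\rho'-\rho)(\omega|t|)\,e^{-\omega|t|}. \tag{4}
$$

The polynomial factor has degree $m$, so Theorem 3 applies with $w=m+1$. Let $B_d$ be a packet matrix of order $m+1$ and put $\Psi_d=B_dP_d^T\dot K_dP_d$, as in ZCD's Algorithm 3.

**Theorem 4.** *The matrices $A_d,\Phi_d,B_d,\Psi_d$ are banded with bandwidths $\nu+\frac12$, $\nu-\frac12$, $\nu+\frac32$, $\nu+\frac12$, respectively. The first three are invertible, and*

$$P_d^TK_dP_d=A_d^{-1}\Phi_d,\qquad P_d^T\dot K_dP_d=B_d^{-1}\Psi_d .$$

This is proved in Appendix C. It contains ZCD's Theorem 4 and does not need their restriction $n\ge2\nu+4$.

Their statements about individual packets are special cases of Theorem 3. Suppose $w+1\le n\le2w+1$. Then row $n-w$ uses all $n$ points and gives the packet vanishing on $[t_n,\infty)$. Row $w+1$ also uses all $n$ points and gives the packet vanishing on $(-\infty,t_1]$. For $n=2w+1$ these rows coincide and give the central packet. Taking $w=m$ yields ZCD's Theorem 3, and taking $w=m+1$ yields their Theorems 5 and 6.

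*Remark.* These identifications correct some evident misprints in ZCD. In their Theorem 3, the exponential rate must be the decay rate $\omega$ of the kernel, and the powers in the central system must stop at $\nu-\frac12$, as in Chen et al. (2022). We store coefficients in rows, as their appendix does. Below we also restore the permutations omitted from some of their formulas.

## 5. Fast Computation

Let $A,\Phi,P$ be block diagonal with blocks $A_d,\Phi_d,P_d$. Let $\phi(x)=AP^Tg(x)$, which stacks the vectors $\phi_d(x_d)$. We can now state the full sparse representation. Its proof is in Appendix D.

**Theorem 5.** *We have $M^{-1}=P\Phi^{-1}AP^T+\sigma^{-2}SS^T$. Define*

$$
\beta=\sigma^{-2}\Phi^{-T}P^TMSY,\quad N=\Phi^{-T}A^{-1}-\Phi^{-T}P^TMP\Phi^{-1},\quad \eta=P\Phi^{-1}AP^Tz .
$$

*Then, with $R=\sigma^{-2}I_n-\sigma^{-4}S^TMS$,*

$$
\begin{aligned}
\mu_n(x)&=\phi(x)^T\beta,\\
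s_n(x)&=k_0-\phi(x)^TN\phi(x),\\
l&=\eta^TM\eta-z^T\eta-\log|M^{-1}|-\log|\Phi|+\log|A|-2n\log\sigma,\\
\partial l/\partial\omega_d&=Y^TRP_dB_d^{-1}\Psi_dP_d^TRY-\operatorname{tr}(RP_dB_d^{-1}\Psi_dP_d^T).
\end{aligned}\tag{5}
$$

*Wherever $\phi_d$ is differentiable,*

$$
\partial_{x_d}\mu_n=(\partial_{x_d}\phi)^T\beta,\qquad \partial_{x_d}s_n=-2(\partial_{x_d}\phi)^TN\phi. \tag{6}
$$

*The nonzero entries of $\phi_d(x_d)$ and of its derivative lie in a set of at most $2\nu+1$ consecutive indices.*

Differentiability can fail only when $\nu=\frac12$ and $x_d$ is an entry of $X_d$. The second formula in (6) corrects the matrix form of the variance gradient printed in Section 6 of ZCD.

### 5.1. Training

Regard $\nu$ and $D$ as fixed. After an $O(n\log n)$ sort, each row of the four banded matrices costs $O(1)$ arithmetic operations. Banded elimination with pivoting (Golub and Van Loan 2013, Section 4.3) then gives $|A|$ and $|\Phi|$ in $O(n)$ operations. It also gives the product of $K^{-1}$, $\dot K_d$ or $M^{-1}$ with a vector at that cost.

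ZCD apply $M$ itself by back-fitting, and they estimate the remaining determinant and trace by randomized iterations. Their overall $O(n\log n)$ training time presumes that $O(\log n)$ iterations suffice. It is not one of their theorems, and we do not claim it. Indeed, Zou and Ding (2024) later gave designs on which back-fitting needs on the order of $n\log n$ sweeps.

### 5.2. Prediction

Suppose that $\beta$ and the dense matrix $N$ are stored. Bisection locates each $x_d$ among the sorted data in $O(\log n)$ operations. By Theorem 5, only $O(1)$ terms then contribute to $\mu_n$, $s_n$ and their gradients. In Bayesian optimization, a step that is at most a constant multiple of the smallest data spacing crosses $O(1)$ data points in each coordinate. After such a step, the search also costs $O(1)$. These are the prediction costs stated by ZCD.

## 6. Conclusion

The sparse representation of additive Matérn GPs follows from Rolle's theorem and elementary linear algebra, with the original matrices and bandwidths. The packet matrix is invertible for a reason that does not involve the kernel, and the kernel affects the bandwidth only through the degree of its polynomial factor. Each differentiation in $\omega$ raises that degree by one. Theorem 3 with $w=m+r$ therefore factorizes $\partial_{\omega_d}^rK_d$ for every $r\ge0$.

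## Appendix

### A. Proof of Theorems 1 and 2

Since $C=S^TKS+\sigma^2I_n$, we have $M^{-1}KS=\sigma^{-2}SC$, that is,

$$KSR=\sigma^{-2}MS. \tag{7}$$

Multiply by $K^{-1}$ on the left and $S^T$ on the right, and use $\sigma^{-2}SS^T=M^{-1}-K^{-1}$. This gives

$$SRS^T=K^{-1}-K^{-1}MK^{-1}. \tag{8}$$

Substitute $c=S^Tg$ and $Y=S^Tz$ in (2). Then (7) gives the mean, and (8) gives the variance and the quadratic term of $l$. The remaining terms of $l$ follow from $\det(I+UV)=\det(I+VU)$:

$$|M^{-1}K|=|I_{Dn}+\sigma^{-2}SS^TK|=|I_n+\sigma^{-2}S^TKS|=\sigma^{-2n}|C|.$$

Multiplying (7) by $S^T$ on the left gives $I_n-\sigma^2R=\sigma^{-2}S^TMS$, which is the formula for $R$. The gradient follows from (2), because $\partial_{\omega_d}R=-R\dot K_dR$ and $\partial_{\omega_d}\log|C|=\operatorname{tr}(R\dot K_d)$. ∎

### B. Proof of Theorem 3

**Lemma 1.** *If $f=p_-e^{-\omega t}+p_+e^{\omega t}$, with $\deg p_-<a$ and $\deg p_+<b$, vanishes at $a+b$ distinct real points, then $p_-=p_+=0$.*

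*Proof.* Suppose $p_+\neq0$. By Rolle's theorem, the $a$-th derivative of $e^{\omega t}f=p_-+p_+e^{2\omega t}$ has at least $b$ distinct zeros. This derivative equals $e^{2\omega t}(\frac{d}{dt}+2\omega)^ap_+$. Its polynomial factor is nonzero and has degree $\deg p_+<b$, a contradiction. Hence $p_+=0$. Now $p_-$ has at least $a$ zeros, so $p_-=0$. ∎

*Proof of part 1.* By Lemma 1, the vectors $(f(t_j))_{j\in W_i}$ with $f\in E(a_i,b_i)$ form a subspace of dimension $a_i+b_i$, which is a hyperplane in $\mathbb R^{W_i}$. Condition (3) says that row $i$ is a normal vector to this hyperplane, so the row is unique up to a factor.

Suppose $Tv=0$. Then $(v_j)_{j\in W_i}$ lies in the $i$-th hyperplane, so there is $f_i\in E(a_i,b_i)$ with

$$f_i(t_j)=v_j\qquad(j\in W_i).$$

For $i<n$ we have $a_i\le a_{i+1}$ and $b_{i+1}\le b_i$, and therefore $f_i-f_{i+1}\in E(a_{i+1},b_i)$. This difference vanishes at the $a_{i+1}+b_i$ points indexed by

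$$W_i\cap W_{i+1}=\{i+1-a_{i+1},\dots,i+b_i\}.$$

By Lemma 1 it is zero, so $f_1=\dots=f_n$. Since $a_1=b_n=0$, this common function lies in $E(0,b_1)\cap E(a_n,0)$, which is $\{0\}$ by Lemma 1. Thus $v_i=f_i(t_i)=0$ for every $i$, and $T$ is invertible. ∎

*Proof of part 2.* Let $i+w\le n$, so that $b_i=w$, and fix $x\ge t_{i+w}$. At every point $t=t_j$ with $j\in W_i$,

$$\kappa(x-t)=e^{-\omega x}p(x-t)\,e^{\omega t}.$$

As a function of $t$, the right side belongs to $E(0,w)\subseteq E(a_i,b_i)$. Hence (3) gives $u_i(x)=0$. If $i-w\ge1$ and $x\le t_{i-w}$, then $a_i=w$, and the same argument applies to $e^{\omega x}p(t-x)e^{-\omega t}\in E(w,0)$. ∎

### C. Proof of Theorem 4

The matrices $A_d$ and $B_d$ are $m$-banded and $(m+1)$-banded by definition, and they are invertible by part 1 of Theorem 3. Since $K_d$ is positive definite, $\Phi_d$ is invertible too.

The $(i,j)$ entry of $\Phi_d$ is $u_i(t_j)$ for the kernel (1) and $w=m$. That of $\Psi_d$ is $u_i(t_j)$ for the function (4) and $w=m+1$. By part 2 of Theorem 3, $u_i(t_j)=0$ whenever $|i-j|\ge w$. This gives the bandwidths $m-1$ and $m$. The two factorizations now restate the definitions of $\Phi_d$ and $\Psi_d$. ∎

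### D. Proof of Theorem 5

Theorem 4 and the definition of $\phi$ give

$$K^{-1}=P\Phi^{-1}AP^T,\quad g=PA^{-1}\phi,\quad K^{-1}g=P\Phi^{-1}\phi,\quad \dot K_d=P_dB_d^{-1}\Psi_dP_d^T.$$

The first identity gives the formula for $M^{-1}$, as well as $\eta=K^{-1}z$ and $|K^{-1}|=|A|/|\Phi|$. Substituting in Theorems 1 and 2, and using the symmetry of $K^{-1}$, yields (5). By (8), $N=A^{-T}P^TSRS^TPA^{-1}$ is symmetric, so differentiating (5) in $x_d$ gives (6).

Finally, put $t_0=-\infty$ and $t_{n+1}=\infty$, and choose $j\in\{0,\dots,n\}$ with $t_j\le x_d\le t_{j+1}$. By part 2 of Theorem 3, the $i$-th entry of $\phi_d$ vanishes on this entire interval unless $j-m<i\le j+m$. The same is then true of its derivative, wherever that exists. This leaves at most $2m=2\nu+1$ consecutive indices. ∎
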